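# The Price of Precedence Relaxation for Multicast Traffic in Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies of the Universal Max-Weight family control a virtual network in which a packet may cross the links of its route in any order. We determine the cost of this relaxation, up to polylogarithmic factors in the exponent, in the worst case over directed networks and link-state sequences. Suppose that the virtual queues never exceed $M$, and that an $n$-node physical network must deliver a $1-\epsilon$ fraction of the virtual rate of a class with $d$ destinations. Without coding, the ratio of the physical backlog to $M$ can be $2^{\Omega(\min\{d,1/\epsilon\})}$ for every policy, even one that knows the future and chooses its own routes. Conversely, centralized randomized online routing achieves the ratio $\min\{n^22^d,\exp(O(\epsilon^{-1}\log^4 n))\}$ for any traffic mix and any link states. Linear network coding achieves $O(n^2/\epsilon)$. The lower bound uses acyclic networks with $O(d)$ nodes, whose link states have an exponentially long period and contain a multicast tree in every slot. On these networks, coding gives no throughput gain but reduces the backlog exponentially.

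## I. Introduction

A network that carries unicast, broadcast, multicast and anycast traffic cannot be controlled through flow conservation alone, because packets are duplicated in transit. Sinha and Modiano [1] overcame this difficulty by *precedence relaxation*. An admitted packet is charged at once to a virtual queue at every link of its route, and all decisions are based on these queues. Their UMW+ policy [2] adds admission control and applies the method to Network Utility Maximization (NUM). The method has also been applied to computing networks [3], [4].

These works prove quantitative guarantees for the virtual network. For the physical network they prove rate stability, which means that the backlog is $o(t)$. The proofs adapt an induction of Gamarnik [5] that loses a multiplicative factor at every hop. This leaves a basic question open: *if the virtual network reaches a given utility with small queues, how large must the physical queues be to reach nearly the same utility?*

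For unicast traffic, polynomial utility–backlog tradeoffs against lookahead benchmarks are known for arbitrary sample paths [6]. Stable protocols are also known for adversarial link rates [7]. Exponential queues have been exhibited for a particular policy [8]. Coding is known to give polynomial speedups for dissemination in dynamic networks [9], and to improve lower-order delay terms in erasure networks [10]. To our knowledge, no earlier work gives an exponential lower bound for all multicast routing policies when the relaxed problem has small queues. Nor do we know of a subexponential upper bound for uncoded multicast with many destinations under arbitrary link states.

Our contributions are as follows.

- We construct networks on which every uncoded policy needs backlog $2^{\Omega(1/\epsilon)}$ to come within $\epsilon$ of the optimal multicast rate. These networks have $O(1/\epsilon)$ nodes and periodic link states. On them, UMW+ reaches that accuracy with virtual queues of size $O(1/\epsilon^2)$.

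- We give an online routing policy that delivers a $1-\epsilon$ fraction of the rate of any virtual policy with bounded queues. Its backlog exceeds the virtual bound by a factor $\exp(O(\epsilon^{-1}\log^4(n/\epsilon)))$, which is quasi-polynomial in $n$ for fixed $\epsilon$. No policy that keeps the virtual routes has such a guarantee.

- We show that the factor is polynomial for unicast and anycast, and for all traffic types when coding is allowed. For utilities of bounded slope, our upper bounds turn UMW+ into policies with deterministic bounds on the physical backlog.

The first two results are the main ones. The third combines known ideas: permits generated by a fictitious system [11], queues indexed by destination subsets [12], and random linear coding [13], [14]. The routing policy uses standard shortcutting of rooted trees (see, e.g., [15]). It also uses the principle that a bounded sequence is nearly stationary at most time scales [16], [17], in a multiplicative form that we prove.

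Section II gives the model and the main theorem. Section III develops the polynomial bounds, Section IV proves the lower bound, and Section V presents the routing policy. Section VI applies the results to NUM, and Section VII concludes.

## II. System Model and Problem Formulation

### A. System Model

*Network Model.* The network is a directed graph with $n\ge 2$ nodes and $m\le n^2$ links. Time is slotted. Link $e$ has an integer capacity $c_e$ and a state $\sigma_e(t)\in\{0,1\}$ (OFF or ON). We make no statistical assumption on the states.

*Interference Model.* In each slot an activation vector $\boldsymbol\mu(t)$ is chosen from a given set $\mathcal M\subseteq\{0,1\}^m$. Link $e$ can then transmit $c_e\mu_e(t)\sigma_e(t)$ packets.

*Traffic and Utility Model.* Each class $k\in\mathcal K$ has an infinitely backlogged source, a set of destinations, and an increasing concave utility $U_k:\mathbb R_+\to\mathbb R_+$. A *route* is a tree directed away from the source that contains all destinations. For anycast, a route is a path to any one destination, and we count the class as having one destination.

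### B. Admissible Policies

A *routing policy* admits packets, activates links, and stores, duplicates and forwards packets. A packet received in slot $t$ may be forwarded from slot $t+1$ on. A *coding policy* may also transmit linear combinations of packets of one class over a finite field. We assume that the destinations know the coding coefficients. Policies may be centralized and randomized.

A packet is *delivered* once all its destinations have received or decoded it. Let $R_k(t)$ be the number of class $k$ packets delivered in the first $t$ slots. The *rate* of the class is $r_k=\liminf_t R_k(t)/t$, and the utility is $\sum_kU_k(r_k)$. The *backlog* $Q^k(t)$ is the number of admitted class $k$ packets that are undelivered at the end of slot $t$.

### C. The Price of Precedence

A *virtual policy* chooses activations, admits virtual packets, and assigns each one a route. It does not observe the physical network. Let $\tilde A_e(t)$ be the number of virtual packets admitted in slot $t$ whose route contains $e$. As in [2], the virtual queues start empty and evolve as

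$$\tilde Q_e(t+1)=\big(\tilde Q_e(t)+\tilde A_e(t)-c_e\mu_e(t)\sigma_e(t)\big)^+ .\tag{1}$$

For an integer $M\ge1$, the policy is *$M$-bounded* if $\tilde Q_e(t)+\tilde A_e(t)\le M$ always holds. Let $\tilde r_k$ be the lower limit of its time-average admissions of class $k$.

**Definition 1.** An *$\epsilon$-emulation* of a virtual policy is an online physical policy that uses the same activations and achieves $r_k\ge(1-\epsilon)\tilde r_k$ for every $k$, with probability 1.

By concavity, an $\epsilon$-emulation retains a $1-\epsilon$ fraction of the virtual utility.

**Definition 2.** The *price of precedence* $\Phi(n,d,\epsilon)$ is the infimum of the numbers $\phi$ with the following property. On every network with at most $n$ nodes and at most $d$ destinations per class, and for all link states, every $M$-bounded virtual policy has an $\epsilon$-emulation by routing with $Q^k(t)\le\phi M$ for all $k$ and $t$.

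> **Theorem 1.** There is an absolute constant $C$ such that, for $3\le d\le n/4$ and $0<\epsilon\le 1/6$,
> $$2^{\frac14\min\{d,\,1/\epsilon\}-3}\;\le\;\Phi(n,d,\epsilon)\;\le\;\min\Big\{n^22^d,\ \exp\big(C\epsilon^{-1}\log^4n\big)\Big\}.$$
> If coding is allowed, the corresponding price is at most $2n^2/\epsilon$.

The theorem follows from Theorems 2–4 below.

## III. The Virtual Network as a Source of Tokens

Fix an $M$-bounded virtual policy. Within each slot, we process the admissions one at a time and then the transmissions.

Each virtual packet owns one *token* for every link of its route. The token is *outstanding* from the admission until the virtual queue of that link serves the packet, say in FIFO order. It is then *redeemed* for one physical transmission on that link in that slot. At most $M$ tokens are outstanding on a link at any moment.

Our emulations transmit only by redeeming tokens, so they respect all capacity and interference constraints. Each class uses only its own tokens. Hence we may treat one class at a time.

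### A. The Forwarding Lemma

> **Lemma 1.** Let $u$ be a node and $D$ a set of other nodes. Suppose that certain virtual packets, called *sponsors*, each contribute the tokens of a tree that is rooted at $u$, contains $D$, and has all its leaves in $D$. There is an online rule, using only these tokens, such that:
>
> (i) at the admission of each sponsor, one packet held at $u$ may be entered;
>
> (ii) at every moment, at most $(2^{|D|}-1)mM$ entered packets have not yet reached all of $D$.

*Proof.* For every nonempty $X\subseteq D$, keep a buffer $(w,X)$ at each node $w\ne u$ and a queue $(e,X)$ at the tail of each link $e$. For a node $w$ of a sponsor's tree, let $X_w$ be the set of nodes of $D$ in the subtree of $w$, including $w$ itself. Label the sponsor's token on the link into $w$ by $X_w$.

When a sponsor is admitted, each node $w\neq u$ of its tree removes one copy from the buffer $(w,X_w)$, if there is one. The root takes the entered packet, if there is one. For each child $w'$, the node places a duplicate in the queue $((w,w'),X_{w'})$. When a token with label $X$ is redeemed on $e=(w,w')$, one copy moves from the queue $(e,X)$, if it is nonempty, to the buffer $(w',X)$.

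If an entered packet has not reached some $z\in D$, then one of its copies sits in a queue or buffer whose label contains $z$. It therefore suffices to count copies.

By induction, the queue $(e,X)$ is never longer than the number of outstanding tokens on $e$ with label $X$. Now fix $(w,X)$. Let $y$ be the content of this buffer, and let $o$ be the number of outstanding tokens with label $X$ on the links into $w$.

A redemption does not increase $y+o$. An admission that increases $o$ also decreases $y$, unless $y=0$. In that case $y+o=o\le M\deg_{\rm in}(w)$ after the admission. Hence $y+o\le M\deg_{\rm in}(w)$ always. Summing over $w$ and $X$ proves (ii). ∎

When $D=\{v\}$, we call this mechanism a *tunnel* from $u$ to $v$. A tunnel accepts one packet per sponsor and never holds more than $mM$ packets, whatever paths its sponsors contribute.

### B. Exact Emulation and Coded Emulation

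> **Theorem 2.** Consider an $M$-bounded virtual policy under arbitrary link states.
>
> (a) It has a $0$-emulation by routing in which a class with $d$ destinations has backlog at most $(2^d-1)mM$. For unicast and anycast this is $mM$.
>
> (b) For $0<\epsilon<1$, it has an $\epsilon$-emulation by coding, over a sufficiently large field, with backlog at most $2mM/\epsilon$ per class.

*Proof.* (a) Prune each route until all its leaves are destinations. Make every virtual packet a sponsor, and enter a new packet at each admission. For anycast, end each path at its first destination and use a single label. The proof of Lemma 1 is unchanged.

(b) Anycast is covered by (a). For the other classes, divide the virtual packets into frames of $G=\lceil 2mM/\epsilon\rceil$. At the start of a frame the source admits a generation of $G_0=G-mM$ packets. If the previous generation is still undelivered, the source repeats that generation instead. Every token of the frame that is redeemed before the frame ends carries a uniformly random linear combination of the frame's data held at its tail.

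Fix a destination $z$. Lemma 1 with $D=\{z\}$ shows that these tokens could have routed $G_0$ distinct packets to $z$ by the end of the frame. Routing is a particular choice of coefficients. Hence the determinant of some $G_0$ coding vectors received by $z$ is a nonzero polynomial in the coefficients. The frame has at most $nG$ tokens, so this polynomial has degree at most $nG^2$.

Take a field of size at least $2n^2G^2/\epsilon$. By the Schwartz–Zippel lemma and a union bound, all destinations decode with probability at least $1-\epsilon/2$. Given the virtual trajectory, these events are independent across frames. Since $G_0/G\ge1-\epsilon/2$, the strong law of large numbers completes the proof. ∎

## IV. A Lower Bound for the Physical Network

### A. The Network

Fix integers $N\ge1$ and $q\ge3$. The network $\mathcal G_{N,q}$ has unit capacities, no interference, and one multicast class. It contains the nodes

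$$u_N,\ u_{N-1},\ \dots,\ u_0=v_0,\ v_1,\ \dots,\ v_N,$$

and $u_N$ is the source. For each $a\in\mathbb Z_q$, *layer* $i\in\{1,\dots,N\}$ has two relays $x_{i,a},y_{i,a}$ and a destination $z_{i,a}$. Its links are

$$u_i\to x_{i,a}\to u_{i-1},\qquad v_{i-1}\to y_{i,a}\to v_i,$$

$$x_{i,a}\to z_{i,a},\qquad y_{i,a}\to z_{i,b}\quad(b\ne a).$$

The layers are nested. To get from the $x$-relays of layer $i$ to its $y$-relays, a packet must traverse all of layers $i-1,\dots,1$. The network is acyclic, with $(3q+2)N+1$ nodes and $qN$ destinations. For $q=3$ it has $21N$ links, and all in-degrees and out-degrees are at most 3.

Let $\theta_i=(q-1)^{i-1}$. In slot $t$, layer $i$ is in *phase*

$$a_i(t)=\lfloor t/\theta_i\rfloor \bmod q .$$

A link of layer $i$ is ON exactly when it touches $x_{i,a_i(t)}$ or $y_{i,a_i(t)}$. A uniformly random shift of time makes this periodic process stationary and ergodic, as required in [2]. The shift does not affect any argument below.

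In every slot the ON links contain a route. Indeed, in phase $a$ the relay $x_{i,a}$ serves $z_{i,a}$, and $y_{i,a}$ serves the other destinations of the layer. Admitting one virtual packet per slot on this route, with all links activated, is a $1$-bounded virtual policy of rate 1.

No policy exceeds rate 1, because the source has one ON link per slot. Routing attains rate 1 by Theorem 2(a). Thus coding gives no throughput gain on this network.

### B. A Packet Is Either Slow or Wasteful

Call the links into the relays of a layer its *entry links*. Exactly two entry links of each layer are ON in each slot.

> **Lemma 2.** Let $1\le\ell\le N$. By the time a packet is delivered by a routing policy, it has been transmitted at least $2\ell$ times over entry links of layers $1,\dots,\ell$. If the number is exactly $2\ell$, then its delay exceeds $(q-1)^\ell$.

*Proof.* Every path from the source to a destination of layer $i$ passes through some $x_{i,a}$. That relay serves only one destination directly, so layer $i$ needs at least two entry transmissions.

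Suppose that there are exactly two. Two $x$-relays serve only two of the $q\ge3$ destinations. Hence the transmissions enter one relay $x_{i,a}$ and one relay $y_{i,b}$. Since $y_{i,b}$ does not serve $z_{i,b}$, we must have $a=b$. If $\alpha_i$ and $\beta_i$ are the slots of these two transmissions, then

$$a_i(\alpha_i)=a_i(\beta_i).\tag{2}$$

Now suppose that the total is $2\ell$, so that (2) holds for all $i\le\ell$. The precedence constraints give

$$\alpha_\ell<\dots<\alpha_1<\beta_1<\dots<\beta_\ell .$$

In particular, $\beta_1-\alpha_1\ge\theta_1$. If $\beta_i-\alpha_i\ge\theta_i$, then (2) shows that $\lfloor\beta_i/\theta_i\rfloor-\lfloor\alpha_i/\theta_i\rfloor$ is a positive multiple of $q$. Therefore

$$\beta_i-\alpha_i>(q-1)\theta_i=\theta_{i+1}.$$

Because the intervals are nested, induction gives $\beta_\ell-\alpha_\ell>(q-1)^\ell$. ∎

> **Theorem 3.** Consider any routing policy on $\mathcal G_{N,q}$, even one that knows all future link states. On every sample path with rate at least $1-\epsilon$, and for every $1\le\ell\le N$,
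> $$\liminf_{t\to\infty}\frac1t\sum_{s<t}Q(s)\;\ge\;\big(1-(2\ell+1)\epsilon\big)(q-1)^\ell .$$

*Proof.* Of the $R(t)$ packets delivered in the first $t$ slots, let $R'(t)$ have delay greater than $(q-1)^\ell$. The entry links of layers $1,\dots,\ell$ offer $2\ell t$ transmissions in these slots. By Lemma 2,

$$(2\ell+1)R(t)-R'(t)\le 2\ell t .$$

Hence $\liminf_t R'(t)/t\ge1-(2\ell+1)\epsilon$. Each of these packets stays in the backlog for at least $(q-1)^\ell$ slots. ∎

For fixed $\epsilon\le1/6$, take $N=\ell=\lfloor(\epsilon^{-1}-2)/4\rfloor$ and let $q$ grow. The backlog is then $n^{\Omega(1/\epsilon)}$. Thus routing admits no bound of the form $f(\epsilon)\,n^{O(1)}M$.

Lemma 2 also shows why the virtual routes cannot be kept. A packet that follows the route that was ON at its admission uses exactly two entry links per layer. For $q=3$ its delay exceeds $2^N$, under every packet scheduler and however few packets are sent. With these routes, any fixed positive rate costs backlog $2^{\Omega(n)}$.

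## V. Control of the Physical Network

The lower bound suggests a remedy. A packet travelling on a given time scale is obstructed mainly by the layers that change on that scale, and extra transmissions take it past them. If different packets travel on different time scales, the extra load is spread over many layers. We now carry out this idea in an arbitrary network.

Fix a class with source $s$. Number its virtual packets $j=0,1,\dots$ in order of admission, and let $T_j$ be their routes.

### A. Direct and Express Tunnels

Let $H=\lceil\log_2n\rceil$. We decompose each route $T$ in rounds, starting from the forest $T-s$. In round $\rho$, we remove a centroid $v$ from each remaining component $W$. A centroid is a node whose removal leaves components of size at most $|W|/2$. We give $v$ the *rank* $\rho$. Its *anchor* $a(v)$ is the parent in $T$ of the top node of $W$.

This decomposition has three properties.

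1. All ranks are at most $H$, since component sizes halve in each round.
2. The anchor $a(v)$ is a proper ancestor of $v$. It is either $s$ or a node of smaller rank.
3. The tree paths from $a(v)$ to $v$, over all nodes $v$ of one rank, are link-disjoint. This holds because the heads of their links lie in different components.

For a node $v\neq s$ of depth $h$, rank $\rho$ and parent $u$, define two tunnels.

- The *direct tunnel* runs from $u$ to $v$. Its name is $(u,v,h,0)$ and its *shift* is $2h-1$.
- The *express tunnel* runs from $a(v)$ to $v$. Its name is $(a(v),v,h,\rho)$ and its shift is $2h$.

Tunnels with the same name are identified across routes. We say that $j$ *contains* the tunnels of $T_j$. There are at most $n^3(H+1)\le n^4$ tunnels, and every shift is less than $2n$.

### B. Time Scales

Let $\lambda=33/32$. For a positive integer $J$, put

$$\kappa=(H+1)J,\qquad S=\Big\lceil\frac{2(3+5H\kappa)}{\epsilon}\Big\rceil,\qquad I=S+HJ .$$

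Choose the least $J$ with $12n^8I\le\epsilon\lambda^J$. Since $I=O(H^2J/\epsilon)$, we have $J=O(\log(n/\epsilon))$. Finally, put

$$P=\big\lceil(36n^6I^2/\epsilon)^2\big\rceil,\qquad L_i=MP^i,\qquad F=L_{I+1}.$$

We measure time by the index of the virtual packets. A *level-$i$ block* is an index interval $[bL_i,(b+1)L_i)$. It opens just before its first admission and closes just after its last. Blocks of level $I+1$ are called *frames*. Let $B_i(j)$ be the level-$i$ block containing $j$.

Let $\tau$ be a tunnel with shift $\Delta$, and let $B$ be a block of level $i\le I$. Let $B^\tau$ be the block $\Delta$ positions after $B$, counted cyclically among the $P$ sub-blocks of their level-$(i+1)$ parent. Let $\nu_\tau(B)$ be the number of virtual packets in $B$ that contain $\tau$. The pair $(\tau,B)$ is *good* if

$$\nu_\tau(B)\le4\,\nu_\tau(B^\tau),\tag{3}$$

and *bad* otherwise. We call $\tau$ good or bad *for $j$ at level $i$* according to the pair $(\tau,B_i(j))$.

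Call $j$ *interior* if, for every $i\le I$, the block $B_i(j)$ is not among the last $2n$ sub-blocks of its parent. For interior $j$, the block $B_i(j)^\tau$ comes after $B_i(j)$ and lies inside $B_{i+1}(j)$. Consequently:

$(\ast)$ The blocks $B_i(j)^\tau$ of an interior $j$ occur in increasing order of level, and within one level in increasing order of shift.

### C. The Policy

Let $p=1/(S+3+5H\kappa)$. Each tunnel is operated as in Lemma 1.

> **1. Roles.** Each virtual packet independently becomes
> - a *carrier of level $g$* with probability $p$, for each $g=1,\dots,S$;
> - a *spare* with probability $3p$;
> - a *donor of rank $\rho$* with probability $5\kappa p$, for each $\rho=1,\dots,H$.
>
> Carriers and spares sponsor all their direct tunnels. A donor of rank $\rho$ sponsors its express tunnels of rank $\rho$. A sponsor contributes the tokens of the corresponding path in its route.

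By property 3, no token is contributed twice.

> **2. Admission Control.** Each interior carrier is assigned one physical packet. If some packet was undelivered at the start of the current frame and has not yet been assigned in this frame, the carrier takes it from the source, which has kept a copy. Otherwise a new packet is admitted.

> **3. Routing.** An interior carrier $j$ of level $g$ keeps a set of *reached* nodes, initially $\{s\}$. It considers each of its direct tunnels at level $g$, and each of its express tunnels at every level $g,\dots,I$.
>
> When it considers $\tau$ at level $i$, it makes a *request* if, at the opening of $B_i(j)^\tau$, the tail of $\tau$ is reached and the head is not. The request stays open until that block closes. The request is *good* if $\tau$ is good for $j$ at level $i$. When a good request closes, the head of $\tau$ is declared reached.

Condition (3) can be evaluated when the request closes, so the rule is online. The reached set is only bookkeeping. It depends on the virtual routes and on the role of $j$, and not on the physical position of any packet.

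> **4. Packet Scheduling.** When a sponsor of $\tau$ is admitted, consider the open requests for $\tau$ whose carriers $\tau$ has never served. The tunnel serves one of lowest level, if there is any. The carrier's packet enters the tunnel if it is present at the tail. The head keeps every packet that it receives until the end of the frame.

> **Theorem 4.** Let $0<\epsilon<1$. For every $M$-bounded virtual policy, every traffic mix and arbitrary link states, the above policy is an $\epsilon$-emulation by routing. At all times, the backlog of each class is at most
> $$F=M\exp\big(O(\epsilon^{-1}\log^2n\,\log^2(n/\epsilon))\big).$$

*Proof.* See the Appendix. ∎

*Proof of Theorem 1.* Theorem 2 gives the bound $n^22^d$ and the bound for coding. If $\epsilon\ge1/n$, Theorem 4 gives the bound $\exp(C\epsilon^{-1}\log^4n)$. If $\epsilon<1/n$, that bound follows from $n^22^d$.

For the lower bound, take $\mathcal G_{N,3}$ with $N=\lfloor d/3\rfloor$. It has at most $d$ destinations and $11N+1\le n$ nodes. It also has a $1$-bounded virtual policy of rate 1. Apply Theorem 3 with

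$$\ell=\min\{N,\lfloor(\epsilon^{-1}-2)/4\rfloor\}\ge1.$$

Then $(2\ell+1)\epsilon\le1/2$, so the average backlog is at least $2^{\ell-1}\ge2^{\frac14\min\{d,1/\epsilon\}-3}$. ∎

## VI. Consequences for Utility Maximization

UMW+ [2] has a parameter $V>0$. In each slot it finds, for each class, a route of minimum weight $C^k(t)$ under the link weights $\tilde Q_e(t)$. On this route it admits the amount $x\in[0,A_{\max}]$ that minimizes $C^k(t)x-VU_k(x)$. It then activates a maximum-weight set of links. For i.i.d. link states, its virtual utility is within $O(1/V)$ of the optimum [2, Theorem 1].

> **Corollary 1.** Suppose that every $U_k$ has slope at most $\gamma$, and let $M=\lceil\gamma V+|\mathcal K|(A_{\max}+m+1)\rceil$. Under arbitrary link states, the physical network can attain the full virtual utility of UMW+ with the backlog of Theorem 2(a). It can attain a $1-\epsilon$ fraction of that utility with the backlog of Theorem 2(b) by coding, or with that of Theorem 4 by routing.

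*Proof.* UMW+ admits nothing on a route of weight above $\gamma V$. Hence $\tilde Q_e(t)+\tilde A_e(t)\le\gamma V+|\mathcal K|A_{\max}$.

Its admissions may be fractional, so we round them. For each class, keep the unreleased traffic as a nonnegative combination of routes. In each slot, add the new admission. Then use Carathéodory's theorem to rewrite the combination with at most $m+1$ routes, preserving the total weight and the load of every link. Release the integer parts of the coefficients as virtual packets.

The remainder has weight less than $m+1$, so the rates are unchanged. Over any interval, the released load on a link exceeds the original load by at most $|\mathcal K|(m+1)$. Iterating (1) shows that the rounded policy is $M$-bounded. ∎

In particular, on a fixed network with utilities of bounded slope, the virtual utility is attained with a physical backlog of $O(V)$ on every sample path. The next result shows that, for uncoded multicast, the constant cannot be polynomial in the size of the network.

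> **Corollary 2.** Let $0<\epsilon\le1/6$ and $N=\lceil1/(4\epsilon)\rceil$. Consider $\mathcal G_{N,3}$ with $U(r)=\ln(1+r)$, for which the optimal utility is $\ln2$. To come within $\epsilon/2$ of it:
>
> (a) UMW+, with $A_{\max}=1$ and $V=m/\epsilon$, needs virtual queues of size only $O(1/\epsilon^2)$;
>
> (b) a coding policy needs backlog only $O(1/\epsilon^2)$;
>
> (c) every routing policy needs average backlog at least $2^{1/(4\epsilon)-3}$.

*Proof.* (a) Let $L(t)=\sum_e\tilde Q_e(t)^2$, and let $A(t)$ be the admitted amount. UMW+ minimizes

$$\sum_e\tilde Q_e(t)\big(\tilde A_e(t)-\mu_e(t)\sigma_e(t)\big)-VU(A(t)).$$

Admitting one packet on the ON route, with all links activated, makes this expression at most $-VU(1)$. By (1),

$$L(t+1)-L(t)\le m+2V\big(U(A(t))-U(1)\big).$$

Summing over $t$ and applying Jensen's inequality gives virtual utility at least $\ln2-m/(2V)$. The virtual queues are at most $V+1$, and $m=21N$.

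(b) Apply Theorem 2(b), with accuracy $\epsilon/2$, to the $1$-bounded virtual policy of Section IV.

(c) The slope of $U$ is at least $1/2$ on $[0,1]$, so the rate must be at least $1-\epsilon$. Apply Theorem 3 with $\ell=\lfloor(\epsilon^{-1}-2)/4\rfloor$. ∎

## VII. Conclusion

Precedence relaxation has a polynomial price for unicast, anycast and coded traffic. For uncoded multicast, the logarithm of its worst-case price is $\min\{d,1/\epsilon\}$, up to factors polylogarithmic in $n$. The exponential cost is a property of the physical network, and no packet scheduler or choice of routes removes it.

Three limitations remain. The lower bound uses link states with long memory and relays that are not destinations, so it covers neither i.i.d. links nor broadcast. The policy of Section V is centralized, and its constants are too large for practical use. Finally, for fixed $\epsilon$ the bounds leave open whether the price is polynomial in $n$ or only quasi-polynomial.

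## Appendix: Proof of Theorem 4

We condition on the whole virtual trajectory, which is independent of the roles. All probabilities below are over the roles.

Call $j$ *regular* if it is interior and each tunnel that it contains is bad for it at no more than $J$ levels. We show that almost all virtual packets are regular, that regular carriers reach all nodes of their routes, and that good requests seldom fail physically.

### A. Most Virtual Packets Are Regular

**Lemma 3.** In every frame, the fraction of virtual packets that are not regular is at most

$$\delta=n^4\lambda^{-J}+2nI/P.$$

*Proof.* At most a fraction $2nI/P$ are not interior. Now fix a tunnel $\tau$, and define $f(B)=\sqrt{\nu_\tau(B)/|B|}$ for blocks of every level. Call $B$ bad if $(\tau,B)$ is bad. We claim that every block $\hat B$ of level $2,\dots,I+1$ satisfies

$$\operatorname{avg}_B\ \lambda^{\mathbf 1(B\text{ bad})}f(B)\le f(\hat B),\tag{4}$$

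where the average is over its $P$ sub-blocks.

This is trivial if $f(\hat B)=0$. Otherwise let $z_B=f(B)/f(\hat B)$. Since $\operatorname{avg}z_B^2=1$,

$$\operatorname{avg}(z_B-1)^2=2(1-\operatorname{avg}z_B).\tag{5}$$

If $B$ is bad, then $z_{B^\tau}<z_B/2$, which implies

$$(z_B-1)^2+(z_{B^\tau}-1)^2\ge z_B/8.\tag{6}$$

Indeed, for $z_B\ge2$ the first term is at least $z_B/2$. For $z=z_B<2$, the left side is at least

$$(z-1)^2+(1-z/2)^2=\tfrac54z^2-3z+2\ge(\sqrt{10}-3)z\ge z/8 .$$

The map $B\mapsto B^\tau$ permutes the sub-blocks. Summing (6) over the bad blocks and using (5) therefore gives

$$\operatorname{avg}\big(z_B\mathbf 1(B\text{ bad})\big)\le32\,(1-\operatorname{avg}z_B).$$

Since $\lambda=1+1/32$, this is (4).

For a level-1 block $B$, let $b(B)$ be the number of bad blocks of levels $1,\dots,I$ that contain it. Apply (4) repeatedly, starting from the frame. The average of $\lambda^{b(B)}f(B)$ over the level-1 blocks of the frame is then at most 1. Also, $f(B)\ge\nu_\tau(B)/|B|$. Hence at most a fraction $\lambda^{-J}$ of the frame contains $\tau$ and has more than $J$ bad levels for $\tau$. A union bound over the tunnels finishes the proof. ∎

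### B. Regular Carriers Reach All Nodes

**Lemma 4.** Let $j$ be regular.

(a) If $j$ is a carrier, then every node of $T_j$ is reached by the end of its frame.

(b) For each express tunnel that $j$ contains, the probability that $j$ ever requests it is at most $\kappa p$.

*Proof.* Let $j$ be a carrier of level $g$. Say that a node is reached *at level $i$* if a level-$i$ request causes it to be reached. The source counts as reached at level $g$. An anchor $a(v)$ has smaller depth than $v$, so $(\ast)$ gives the following fact.

$(\ast\ast)$ If $a(v)$ is reached at level $i$, and the express tunnel of $v$ is good for $j$ at a level $i'\in[i,I]$, then $v$ is reached at a level at most $i'$.

(a) Among any $J+1$ levels, the express tunnel of $v$ is good at one at least. By $(\ast\ast)$ and induction on the rank, a node of rank $\rho$ is reached at a level at most $g+\rho J\le I$. All request blocks of $j$ lie in its frame.

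(b) Let $v$ be the head of the tunnel, and let $u$ be its parent in $T_j$. Consider the direct tunnel of $v$, together with the express tunnels of the nodes $u,a(u),a(a(u)),\dots$ other than $s$. These are at most $H+1$ tunnels.

Suppose that all of them are good for $j$ at level $g$. By $(\ast\ast)$, the node $u$ is reached at level $g$. By $(\ast)$, this happens before the level-$g$ block of the direct tunnel of $v$ opens. That tunnel is then requested, and $v$ is reached before its first express block opens. So the express tunnel of $v$ is never requested.

By regularity, the supposition fails for at most $(H+1)J=\kappa$ values of $g$. Each value has probability $p$. ∎

### C. Good Requests Seldom Fail

A good request for $\tau$ *fails* if, when it closes, either $\tau$ has never served its carrier or the carrier's packet is still inside $\tau$.

Suppose that no good request of a carrier fails. Then every reached node physically holds its packet, by induction on the order in which nodes are reached. Indeed, the tail of a tunnel is reached before any request for that tunnel is made. The packet therefore enters when the carrier is served, and it has arrived when the good request closes. By Lemma 4(a), *a regular carrier with no failed request delivers its packet within its frame.*

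**Lemma 5.** Let $(\tau,B)$ be a good pair of level $i$. Let $\omega$ be the number of virtual packets in $B\cup B^\tau$ that are not regular. The number of failed level-$i$ requests for $\tau$ by carriers in $B$ is bounded by a random variable that depends only on the roles in $B\cup B^\tau$ and has mean at most

$$\omega+\sqrt{2L_i}+mM .$$

*Proof.* We may assume that $B$ contains an interior index, and that $i\le S$ if $\tau$ is direct. Otherwise there are no such requests. Write $B'=B^\tau$, and define:

- $X$, the number of carriers in $B$ that request $\tau$ at level $i$;
- $Y$, the number of carriers in $B'$ that request $\tau$ at some level below $i$;
- $Z$, the number of sponsors of $\tau$ in $B'$.

The level-$i$ requests for $\tau$ that are open during $B'$ are exactly those counted by $X$. A request of $j$ at a lower level is open only within $B_i(j)$. So all lower-level requests that are open during $B'$ belong to carriers counted by $Y$.

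Suppose that a carrier counted by $X$ is still unserved when $B'$ closes. Then it was eligible throughout $B'$, so each of the $Z$ sponsors served a request of level at most $i$. A tunnel serves a carrier at most once. Hence at least $Z-Y$ sponsors served carriers counted by $X$. In all cases, then, at most $(X+Y-Z)^+$ of these carriers remain unserved.

By Lemma 1, at most $mM$ packets are inside $\tau$ when $B'$ closes. The number of failures is therefore at most

$$(X+Y-Z)^++mM.\tag{7}$$

Let $\nu=\nu_\tau(B')$, so that $\nu_\tau(B)\le4\nu$ by (3). If $\tau$ is direct, a carrier requests it only at its own level. Thus

$$\mathbb E(X+Y)\le4p\nu+(S-1)p\nu=(S+3)p\nu=\mathbb EZ .$$

If $\tau$ is express, Lemma 4(b) gives

$$\mathbb E(X+Y)\le\kappa p(4\nu+\nu)+\omega=\mathbb EZ+\omega .$$

Finally, $X+Y-Z$ is a sum of $2L_i$ terms in $[-1,1]$, one for each index in $B\cup B'$. Each term depends only on the role of that index. The terms are therefore independent, and the variance of the sum is at most $2L_i$. Hence $\mathbb E(X+Y-Z)^+\le\omega+\sqrt{2L_i}$. ∎

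### D. Rate and Backlog

Consider one frame. The expected fraction of its virtual packets that are not carriers is $(3+5H\kappa)p\le\epsilon/2$. Every carrier that does not deliver its packet is either not regular or has a failed request.

Sum Lemma 5 over at most $n^4$ tunnels, $I$ levels, and $F/L_i$ blocks of each level $i$. For a fixed tunnel and level, each virtual packet is counted in $\omega$ at most twice. Using Lemma 3 and $L_i\ge MP$, the expected number of unsuccessful carriers, divided by $F$, is at most

$$\delta+n^4I\Big(2\delta+\sqrt{2/P}+\frac{n^2}{P}\Big)\;\le\;3n^8I\lambda^{-J}+\frac{9n^6I^2}{\sqrt P}\;\le\;\frac\epsilon4+\frac\epsilon4 .$$

Successful carriers carry distinct packets, none of which was delivered before the frame began. The number of deliveries in the frame is therefore at least the number of carriers, minus the number of virtual packets that are not regular, minus the sum of the bounds (7). This lower bound has mean at least $(1-\epsilon)F$. It is uniformly bounded and depends only on the roles in the frame, so it is independent across frames.

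If infinitely many virtual packets are admitted, the strong law of large numbers gives $r_k\ge(1-\epsilon)\tilde r_k$ with probability 1. Otherwise $\tilde r_k=0$ and there is nothing to prove.

A new packet is admitted only when every undelivered packet is assigned to a carrier of the current frame. Hence the backlog never exceeds $F=MP^{I+1}$. Finally,

$$I=O\big(\epsilon^{-1}\log^2n\,\log(n/\epsilon)\big),\qquad \log P=O(\log(n/\epsilon)),$$

which gives the stated bound on $F$. ∎
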